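# Max-Pooling Sets the Price of Depth in Data-Dependent Coresets, with Applications to Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The coreset bound of Baykal, Liebenwein, Gilitschenski, Feldman and Rus for pruning a depth-$L$ network carries a factor $L^2$. We determine how far this factor can be reduced. Consider networks with $N$ neurons, $P$ max-pooling layers, and bounded sensitivity and cancellation. We show that $O(NL(P+\log N)/\varepsilon^2)$ edges preserve every neuron to relative error $\varepsilon$. Conversely, for every $\alpha>0$ we construct polynomial-size networks for which any compressed representation needs $\widetilde\Omega(NL(P+1)^{1-\alpha}/\varepsilon^2)$ bits. The optimal exponent of depth is therefore one for plain ReLU networks and two once max-pooling is allowed. The same rates govern generalization when weights may be shared.

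## 1 Introduction

Pruning a deep network introduces an error in every layer, and the size of the pruned network depends on how these errors combine. Baykal et al. [1] sample the incoming edges of each neuron according to their sensitivity on the data. They allow each layer an error proportional to $\varepsilon/L$, which puts a factor $L^2$ in their size bound and in the resulting generalization bound.

Their argument needs only that the nonlinearity preserves relative error. It therefore covers max-pooling as well, which matters for the convolutional extension they propose. Pooling has no weights and never increases relative error, so it appears to be free.

In this work we show that pooling decides whether the factor $L^2$ is necessary. The contributions are:

1. A size bound that replaces $L^2\log(N/\delta)$ in [1, Theorem 4] by $L(P+\log(N/\delta))$.
2. A lower bound that matches it for every $P$, up to $(P+1)^\alpha$ and logarithms. It applies to arbitrary data structures, and to neuron-wise coresets with arbitrary real weights.
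3. A corresponding lower bound on sample complexity, which holds for every learning algorithm.

The weighted neurons of our hard networks satisfy both assumptions of [1] with absolute constants.

## 2 Related Work

**Coresets and pruning.** The closest work is [1], which builds on the sensitivity framework of Langberg and Schulman [2]. Its successors treat filters and shared weights [3, 4], and also add the errors of the layers. Our sampler is a minor variant of theirs, with a different analysis.

**Generalization.** Arora et al. [5] derive generalization from compression, and Corollary 7 uses their argument. Daniely and Granot [6] and Shamir [7] track the variance of randomized compressions across layers, for norm-bounded networks with coordinatewise activations. Vardi, Shamir and Srebro [8] show that a single max-pooling layer can force a factor logarithmic in its window size. We obtain a nearly linear factor in the number of pooling layers.

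**Lower-bound techniques.** Our planted instances are related to hidden-path detection [9], and to recursive information bounds that lose a constant per level [10]. Index gadgets are a standard route from query lower bounds to communication lower bounds [11]. Lemma 5 uses the conditioning idea known as pinning or correlation rounding [12, 13]. The recursive decoding of tensor codes in Theorem 8 is inspired by stream-decodable codes [14].

To our knowledge, neither the necessity of the depth factor nor its dependence on pooling was previously known.

## 3 Problem Definition

### 3.1 Networks with Pooling

A network has layers $0,\dots,L$ and $N$ neurons, inputs included. Inputs are nonnegative, and one of them is the constant $1$.

In a *weighted layer*, neuron $v$ computes $z_v=\sum_u w_{vu}a_u$ from the preceding layer and outputs $a_v=\phi(z_v)=\max(z_v,0)$. The last layer may omit $\phi$. In a *pooling layer*, each neuron outputs the maximum of one or two neurons of the preceding layer. There are $P$ pooling layers. The setting of [1] is $P=0$.

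Let $A_v=\sum_u|w_{vu}|a_u$. We work on a set $\mathcal X$ of inputs on which every neuron $v$ of every weighted layer $\ell$ satisfies

$$|w_{vu}|a_u\le s_{vu}A_v,\qquad A_v\le\Delta_\ell|z_v|. \tag{1}$$

The numbers $s_{vu}$ bound the *sensitivities*, and the numbers $\Delta_\ell\ge1$ bound the *cancellation*. Set $\Delta_\ell=1$ in pooling layers, and define

$$S_v=\sum_u s_{vu},\qquad \Gamma_\ell=\prod_{j=\ell}^L\Delta_j,\qquad \mathcal C=\sum_{\ell\text{ weighted}}\Gamma_\ell^2\sum_{v\text{ in layer }\ell}S_v .$$

Assumptions 1 and 2 of [1] serve to estimate, from a few data points, numbers for which (1) holds on most inputs. In this notation their size bound is $O(L^2\log(N/\delta)\,\mathcal C/\varepsilon^2)$.

**Definition 1.** A network is *tame* on $\mathcal X$ if (1) holds with every $S_v\le4$ and with $\Gamma_1\le2$.

Tame networks have $\mathcal C\le16N$, so they isolate the effect of depth.

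### 3.2 Compression Problems

**Definition 2.** A *neuron-wise $(\varepsilon,\delta)$-coreset* for an input distribution $\mathcal D$ is a subset of the edges with new real weights. With probability at least $1-\delta$ over $x\sim\mathcal D$, it must satisfy $\hat a_v\in(1\pm\varepsilon)a_v$ for all $v$.

This is the type of guarantee in [1, Lemma 3]. The next notion is far more permissive.

**Definition 3.** An *$s$-bit $(\varepsilon,\delta)$-scheme* for a family of pairs $(f,\mathcal D)$ encodes each pair in $s$ bits. From these bits and $x\sim\mathcal D$, a decoder must return a value in $(1\pm\varepsilon)f(x)$ with probability at least $1-\delta$. The encoder and decoder may share randomness and are computationally unbounded.

## 4 Method

### 4.1 Sparsifying Weights

**Algorithm 1.**

1. Set $m=16L\varepsilon^{-2}\ln(2^{P+1}N/\delta)$.
2. For each edge $e$ in weighted layer $\ell$, let $\pi_e$ be the smallest power of two that is at least $\min\{1,\ m\Gamma_\ell^2s_e+1/N\}$.
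3. Keep each edge independently with probability $\pi_e$, and give it weight $w_e/\pi_e$.

### 4.2 Hard Networks

Fix integers $h\ge0$ and $R,M,q\ge1$, and a multiple $b\ge200$ of $20$. Put

$$K=2^{b/20},\qquad \lambda=b^h,\qquad T=R\lambda,\qquad V=(Kb)^h,\qquad n=2^q .$$

Let $L\ge T(q+4)$ and $B=4^{L+1}$.

**Stages.** A stage stores a *table* of vectors $\beta_i\in\mathbb R^M$ with $\|\beta_i\|_1\le1$, indexed by $i\in\{0,1\}^q$. It receives a signal $y>0$ and a *control* $(i,\xi)\in\{0,1\}^q\times\{\pm1\}^M$. Each control bit enters the network as two indicator inputs, which are copied forward through the layers. The stage has three parts.

- *Taps* compute $t_{j,\pm}=\phi(y-B\,\mathbf 1[\xi_j\ne\pm1])$.
- *Rows* compute, for each $\sigma\in\{0,1\}^q$,
$$r_\sigma=\sum_{j,\pm}\big(p_{\sigma j}\pm\beta_{\sigma j}/2\big)\,t_{j,\pm},\qquad p_{\sigma j}=|\beta_{\sigma j}|+\frac{1-\|\beta_\sigma\|_1}{M}.$$
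- A *selection tree* has a neuron $g_\sigma=\phi(\Sigma_\sigma-B\,\mathbf 1[i_l\ne\sigma_l])$ for each string $\sigma$ of length $l\in[q]$. Here $\Sigma_\sigma=r_\sigma$ if $l=q$, and $\Sigma_\sigma=g_{\sigma0}+g_{\sigma1}$ otherwise. The output is $g_0+g_1$.

All signals will stay below $B$. Hence $r_\sigma=y(1+\langle\beta_\sigma,\xi\rangle/2)$, and the stage outputs $r_i$. It uses $q+3$ layers, at most $2M+3n$ neurons, and no pooling.

**Blocks.** A *unit*, or level-$0$ block, consists of $R$ stages in series with the same table and control. A level-$j$ block sends its signal through $K$ parallel *chains*. Each chain consists of $b$ level-$(j-1)$ blocks in series, called *children*. The block outputs the maximum of its chains, using $b/20$ pooling layers.

The network is a level-$h$ block fed with the constant $1$. It contains $V$ units $\omega$, each with its own control.

A *route* is a set of $\lambda$ units obtained by choosing one chain of the top block, then one chain in each child on that chain, and so on. Every block multiplies its signal by a positive factor, so the output satisfies

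$$\ln f(x)=\max_{\text{routes}}\ R\sum_{\omega\in\text{route}}\ln\Big(1+\tfrac12\langle\beta_{\omega,i_\omega},\xi_\omega\rangle\Big). \tag{2}$$

### 4.3 Hard Distributions

Let $\varepsilon\le1/40$ and $\rho=20\varepsilon4^h/T$, so that $\rho\le1/2$. Let $M$ be the smallest power of two that is at least $2(T/\varepsilon)^2\ln(200V)$.

A collection $W$ of vectors $W_{\omega,i}\in\{\pm1\}^M$ defines a network $f_W$ with tables $\beta_{\omega,i}=W_{\omega,i}/M$. To draw an input from $\mathcal D_W$, first label the blocks from the top down.

- The top block receives a fair bit $Z$.
- A block labeled $0$ gives its children independent fair labels.
- A block labeled $1$ does the same, and then overwrites all labels in one uniformly random chain with $1$.

Each unit then independently draws a uniform address $i$. If its label is $0$, then $\xi$ is uniform. If its label is $1$, each coordinate of $\xi$ independently agrees with $W_{\omega,i}$ with probability $(1+\rho)/2$.

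## 5 Analysis

We state the upper bound first and then develop the lower bound. All proofs are in the Appendix.

### 5.1 Importance Sampling Bounds

**Theorem 1 (Network Compression).** Let $\varepsilon,\delta\in(0,1)$. For each $x\in\mathcal X$, with probability at least $1-\delta$, Algorithm 1 gives $\hat a_v\in(1\pm\varepsilon)a_v$ for all $v$. The expected number of retained edges is

$$O\Big(N+\frac{L\,(P+\log(N/\delta))}{\varepsilon^2}\,\mathcal C\Big).$$

Run the algorithm with $\delta/4$ and apply Markov's inequality to both the failure probability and the size. This gives a neuron-wise $(\varepsilon,\delta)$-coreset of this size for any distribution on $\mathcal X$.

### 5.2 Properties of the Hard Networks

**Lemma 2 (Regularity).** For any tables, the network of Section 4.2 has at most $L$ layers and at most $\lambda-1$ pooling layers. It is tame on the set of all controls. If every control bit takes each value with probability at least $1/4$, its weighted neurons satisfy Assumptions 1 and 2 of [1] with absolute constants.

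Given a threshold $\tau>0$, say that $f$ *assigns label $1$ with margin* if $f(x)\ge e^{3\varepsilon}\tau$. It *assigns label $0$ with margin* if $f(x)\le e^{-3\varepsilon}\tau$. In either case, comparing any value in $(1\pm\varepsilon)f(x)$ with $\tau$ recovers the label.

**Lemma 3 (Margin).** There is a threshold $\tau$ such that, for every $W$, the network $f_W$ assigns the label $Z$ with margin with probability at least $0.98$.

### 5.3 Compression Lower Bounds

The next lemma says that recovering $Z$ requires information about the *average* unit. Very accurate information about a few units does not help.

**Lemma 4 (Contraction).** Suppose that, given the labels, the units emit independent finite-valued observations. Let unit $\omega$ use the law $P_\omega$ on label $1$ and the law $Q_\omega$ on label $0$. Then every predictor of $Z$ from the observations succeeds with probability at most

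$$\frac12+\frac12\sqrt{\frac{60^h}{V}\sum_\omega \mathrm{KL}(P_\omega\|Q_\omega)}.$$

A general scheme can encode the tables jointly, which destroys this independence. The following lemma bounds what it gains by doing so.

**Lemma 5 (Arbitrary Encodings).** Let $W$ be uniform, let $\Pi$ be an $s$-bit function of $W$, and put $d=V(M+q)$. Every predictor of $Z$ from $(\Pi,x)$ succeeds with probability at most

$$0.51+\frac12\sqrt{\frac{60^h\rho^2\,(s+5000d^2)}{nV}}.$$

**Theorem 6 (Compression Lower Bound).** For every $\alpha\in(0,1)$ there are $c,C>0$ with the following property. Let $0<\varepsilon\le1/40$, $0\le P<L$ and $(L/\varepsilon)^C\le N\le2^{L-4}$, and put

$$\mathcal B=c\,\frac{N\,L\,(P+1)^{1-\alpha}}{\varepsilon^2\log^2N}.$$

There is a family of pairs $(f_W,\mathcal D_W)$ whose networks are tame and have one output, at most $N$ neurons, at most $L$ layers and at most $P$ pooling layers, such that:

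1. For each pair, every neuron-wise $(\varepsilon,1/4)$-coreset has at least $\mathcal B$ edges.
2. Every $(\varepsilon,1/4)$-scheme for the family uses at least $\mathcal B$ bits.

Part 2 covers retraining, low-rank factorization, quantization and distillation into other architectures.

### 5.4 Generalization Bounds

We now also allow weight sharing. A *filter* is a set of neurons in one layer that apply the same weight vector to their respective inputs. Every other neuron counts as its own filter. Theorem 1 continues to hold if tied edges have the same $s_e$ and share one coin, with sizes counted per filter.

**Corollary 7 (Generalization).** Fix $\tau$, $\varepsilon\le1/40$, and an architecture with $N$ filters and $\mathrm{poly}(N)$ neurons. Let the weights be $O(\log N)$-bit floating-point numbers. With probability $0.99$ over $n_{\rm tr}$ labeled samples, every network that is tame on the sample has a reweighted subnetwork with test error at most

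$$\big(\text{fraction of samples not assigned their label with margin}\big)+\widetilde O\Bigg(\sqrt{\frac{NL(P+1)}{\varepsilon^2\,n_{\rm tr}}}\Bigg).$$

**Theorem 8 (Sample Complexity Lower Bound).** Under the hypotheses of Theorem 6, there are an architecture, a threshold, and a set of at least $\mathcal B$ inputs such that every labeling of the set is assigned with margin by a tame network. The architecture has at most $N$ filters, $L$ layers and $P$ pooling layers. For $P=0$ it needs no weight sharing.

Take the uniform distribution on this set and a random labeling. A learner with at most $\mathcal B/2$ samples has not seen half of the labels, so its expected error is at least $1/4$. Yet a tame network has zero margin loss.

## 6 Results

The table gives the number of retained edges per neuron for tame networks, omitting $\varepsilon^{-2}$ and logarithmic factors.

| Pooling layers | Argument of [1] | Theorem 1 | Theorem 6 |
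|---|---|---|---|
| $0$ | $L^2$ | $L$ | $L$ |
| $P$ | $L^2$ | $L(P+1)$ | $L(P+1)^{1-\alpha}$ |
| $\Theta(L)$ | $L^2$ | $L^2$ | $L^{2-\alpha}$ |

**Discussion.** For the networks studied in [1], exactly one factor of $L$ can be removed from the size and the sample complexity, up to logarithms. For the larger class covered by their argument, no power of $L$ can be removed.

The lower bounds are worst-case statements, and the exponent $C$ grows quickly as $\alpha\to0$. Our pooling layers need not reduce the width, as with stride-one pooling or maxout. Part 2 of Theorem 6 counts bits, so it does not bound the parameter count of a new architecture with unlimited precision.

## 7 Conclusion

Up to logarithms and an arbitrarily small power of $P+1$, a tame network compresses to size $NL(P+1)/\varepsilon^2$ and no further. Two questions remain. One is whether the factor $(P+1)^\alpha$ can be removed. The other is whether Theorem 8 holds without weight sharing when $P$ is large.

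## A Proofs for Section 5

### A.1 Proof of Theorem 1

Fix $x\in\mathcal X$. Let $X_{vu}$ equal $1/\pi_{vu}$ if the edge is kept and $0$ otherwise.

**Clipped errors.** Define $e_v\in[-1,1]$ layer by layer. Set $e_v=0$ at inputs, at weighted neurons with $A_v=0$, and at pooling neurons with $a_v=0$.

At any other pooling neuron, set $e_v=\max_u a_u(1+e_u)/a_v-1$, where $u$ ranges over its inputs. Then $|e_v|\le\max_u|e_u|$.

At any other weighted neuron, (1) gives $z_v\ne0$. Put $c_u=w_{vu}a_u/z_v$, so that

$$\sum_uc_u=1,\qquad \sum_u|c_u|\le\Delta_\ell,\qquad |c_u|\le\Delta_\ell s_{vu}.$$

Let $e_v$ be the following quantity, clipped to $[-1,1]$:

$$\sum_uc_uX_{vu}(1+e_u)-1=\sum_uc_ue_u+Y,\qquad Y=\sum_uc_u(1+e_u)(X_{vu}-1).$$

If all $|e_v|\le\varepsilon$, no clipping occurs. Induction and the homogeneity of $\phi$ then give $\hat a_v=a_v(1+e_v)$ for all $v$.

**One layer.** Let $t=\varepsilon m/(8L)$ and $\Gamma_{L+1}=1$, and define

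$$\Phi_\ell=\max_{v\text{ in layer }\ell}\mathbb E\cosh(t\Gamma_{\ell+1}e_v).$$

Then $\Phi_0=1$. In a pooling layer, $\Phi_\ell\le2\Phi_{\ell-1}$.

In a weighted layer, condition on the earlier layers. The summands of $Y$ are independent and centered. They vanish unless $\pi_{vu}<1$, in which case $\pi_{vu}\ge m\Gamma_\ell^2s_{vu}$. Each summand of $t\Gamma_{\ell+1}Y$ is therefore at most $2t/(m\Gamma_\ell)\le1$ in absolute value. Their variances sum to at most

$$4t^2\Gamma_{\ell+1}^2\sum_u|c_u|\,\frac{\Delta_\ell}{m\Gamma_\ell^2}\le\frac{4t^2}{m}.$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectations of $e^{\pm t\Gamma_{\ell+1}Y}$ are at most $e^{4t^2/m}$. Also, $\sum_uc_ue_u$ is a fixed convex combination of $0$ and the variables $\pm\Delta_\ell e_u$. Clipping only decreases $\cosh$, so convexity gives $\Phi_\ell\le e^{4t^2/m}\Phi_{\ell-1}$.

**All layers.** We obtain $\Phi_\ell\le2^Pe^{4t^2L/m}$. By Markov's inequality,

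$$\Pr(|e_v|>\varepsilon)\le2^{P+1}e^{4t^2L/m-t\varepsilon}=2^{P+1}e^{-\varepsilon^2m/(16L)}=\delta/N.$$

A union bound proves the accuracy claim. The expected size is $\sum_e\pi_e\le2m\mathcal C+2N$.

The proof uses independence between layers and among the edges of one neuron. It never uses independence between neurons of the same layer, so it also applies to shared filters. ∎

### A.2 Proof of Lemma 2

**Depth.** The number of pooling layers in a level-$j$ block satisfies $P_0=0$ and $P_j=bP_{j-1}+b/20$. Hence $P_j\le b^j-1$. The depth is $T(q+3)+P_h\le T(q+4)\le L$.

**Tameness.** Each row lies in $[y/2,3y/2]$, so all signals are at most $(3/2)^T\le2^L$. The only negative weights are the weights $-B$. When such an edge is active, the cancellation is at most

$$\frac{B+2^L}{B-2^L}\le1+2^{-L}.$$

Otherwise it is $1$. Thus $\Gamma_1\le(1+2^{-L})^L\le2$.

The weights $w$ of a row are nonnegative and sum to $2$. Taking sensitivity bounds $2w$ gives $S_v=4$. Every other weighted neuron has at most three edges, and we give each the bound $1$.

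**Assumptions of [1].** The *importance* of an edge is its share of the total contribution of the edges of the same sign. We read $0/0$ as $0$ for importance and as $1$ for cancellation. Assumption 1 asks that each importance exceed a constant fraction of its maximum with constant probability.

A row edge of weight $w$ has importance in $[2w/3,2w]$ when its tap is on, and $0$ otherwise. Every other edge has importance $1$ when active, since at most one edge of its sign is active. Each edge is active with probability at least $1/4$, so Assumption 1 holds.

Assumption 2 asks that the centered cancellation be subexponential with a constant parameter. This holds because the cancellation lies in $[1,2]$. ∎

### A.3 Proof of Lemma 3

The *defect* of a block is the minimum number of units labeled $0$ on a route through it. A block labeled $1$ has defect $0$.

We claim that a level-$j$ block labeled $0$ has defect at least $(b/4)^j$ with probability at least $0.99$. This is clear for $j=0$. For $j\ge1$, induction shows that each child independently has defect at least $(b/4)^{j-1}$ with probability at least $0.495$. By Hoeffding's inequality, the probability that some chain has fewer than $b/4$ such children is at most $Ke^{-0.12b}<0.01$. This proves the claim.

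Given the labels and addresses, $\langle\beta_{\omega,i_\omega},\xi_\omega\rangle$ is an average of $M$ independent signs. Its mean is $\rho$ on label $1$ and $0$ on label $0$. By Hoeffding's inequality and the choice of $M$, all $V$ averages are within $\varepsilon/T$ of their means with probability at least $0.99$.

The map $y\mapsto\ln(1+y/2)$ is $1$-Lipschitz on $[-1,1]$. If $F$ is the defect of the top block, (2) therefore gives

$$\big|\ln f_W(x)-(T-RF)\ln(1+\rho/2)\big|\le\varepsilon .$$

When $F\ge(b/4)^h$, we have $RF\ln(1+\rho/2)\ge0.4\,T4^{-h}\rho=8\varepsilon$. The lemma follows with $\ln\tau=T\ln(1+\rho/2)-4\varepsilon$. ∎

### A.4 Proof of Lemma 4

We use the Le Cam divergence

$$\mathrm{LC}(\mu,\nu)=\frac12\sum\frac{(\mu-\nu)^2}{\mu+\nu}=\chi^2\Big(\mu\,\Big\|\,\frac{\mu+\nu}2\Big).$$

It satisfies $\mathrm{TV}^2\le\mathrm{LC}\le\sum(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}$.

The *strength* of a block is the Le Cam divergence between the laws of its observations under its two labels. We show that the strength of a block is at most $60$ times the average strength of its children. Iterating over the $h$ levels proves the lemma, since the best success probability is $(1+\mathrm{TV})/2$.

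Take expectations under label $0$. The children are then independent, and each follows the even mixture of its two laws. Let $\Lambda_k$ be the likelihood ratio for chain $k$ having all its labels equal to $1$. Let $\kappa_k$ be the sum of the strengths of the children in that chain.

The $\Lambda_k$ are independent with mean $1$. Since $1+\chi^2$ multiplies over independent components,

$$\operatorname{Var}\Lambda_k\le e^{\kappa_k}-1 .$$

The likelihood ratio for label $1$ is $\Lambda=K^{-1}\sum_k\Lambda_k$. The strength of the block is thus

$$\mathbb E\frac{(\Lambda-1)^2}{2(\Lambda+1)}\le\frac12\,\mathbb E\min\{(\Lambda-1)^2,\ |\Lambda-1|\}.$$

Call chain $k$ *light* if $\kappa_k\le\ln K$, and *heavy* otherwise. Write $\Lambda-1=X+Y$, where $X$ and $Y$ collect the terms $(\Lambda_k-1)/K$ of the light and heavy chains respectively. Comparing $|X|$ with $|Y|$ shows that the minimum above is at most $4X^2+2|Y|$.

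For a light chain, convexity gives $e^{\kappa_k}-1\le K\kappa_k/\ln K$. For a heavy chain, $\mathbb E|\Lambda_k-1|\le2\le2\kappa_k/\ln K$. The strength is therefore at most

$$2\,\mathbb EX^2+\mathbb E|Y|\le\frac{2\sum_k\kappa_k}{K\ln K}=\frac{40}{\ln2}\cdot\frac{\sum_k\kappa_k}{Kb}\le60\cdot\frac{\sum_k\kappa_k}{Kb}.\qquad∎$$

### A.5 Proof of Lemma 5

Information is measured in nats. We use the strong data-processing inequality for the cube [15]. Let $\mathsf u$ be uniform on $\{\pm1\}^M$, and let $\nu_\rho$ arise from a law $\nu$ by flipping each coordinate independently with probability $(1-\rho)/2$. Then

$$\mathrm{KL}(\nu_\rho\|\mathsf u)\le\rho^2\,\mathrm{KL}(\nu\|\mathsf u). \tag{3}$$

Given $W$, draw independent controls $U_\omega^t$ for all units $\omega$ and all $t\ge0$, each from the label-$1$ law of its unit. Write $U^t=(U^t_\omega)_\omega$.

Generate $(Z,x)$ as follows. Draw the labels independently of everything else. Use $U^0_\omega$ at units labeled $1$, and a fresh uniform control at the other units. Given $W$, this produces $\mathcal D_W$.

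**Restoring independence.** Let $\Xi_t=(\Pi,U^1,\dots,U^t)$, and order the units arbitrarily. The expected KL divergence between the law of $U^0$ given $\Xi_t$ and the product of its marginals is

$$D_t=\sum_\omega I(U^0_\omega;U^0_{<\omega}\mid\Xi_t).$$

The triples $(U^0_\omega,U^0_{<\omega},\Xi_t)$ and $(U^0_\omega,U^{t+1}_{<\omega},\Xi_t)$ have the same law. Hence $D_t\le\sum_\omega I(U^0_\omega;U^{t+1}\mid\Xi_t)$. By the chain rule,

$$\sum_{t=0}^{5000d-1}D_t\le\sum_\omega H(U^0_\omega)\le d .$$

Choose $t<5000d$ with $D_t\le1/5000$, and put $\Xi=\Xi_t$. Then $H(\Xi)\le s+5000d^2$. By Pinsker's inequality, the conditional law of $U^0$ is within expected total variation $0.01$ of the product of its marginals.

**Bounding the marginals.** Let $P_\omega$ be the law of $U^0_\omega$ given $\Xi$, and let $Q$ be the uniform law on controls. The address in $U^0_\omega$ is uniform and independent of $(W,\Xi)$. Applying (3) to the conditional law of each $W_{\omega,i}$ gives

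$$\mathbb E\sum_\omega\mathrm{KL}(P_\omega\|Q)\le\frac{\rho^2}{n}\sum_{\omega,i}I(W_{\omega,i};\Xi)\le\frac{\rho^2}{n}I(W;\Xi)\le\frac{\rho^2}{n}(s+5000d^2).$$

The middle inequality uses the independence of the vectors $W_{\omega,i}$.

**Combining the bounds.** Given $\Xi$, the predictor depends only on $x$, and $(Z,x)$ is generated from $U^0$ by a fixed random procedure. Replacing the conditional law of $U^0$ by $\bigotimes_\omega P_\omega$ changes the average success probability by at most $0.01$. Lemma 4 then applies for each value of $\Xi$. Averaging with Jensen's inequality completes the proof. ∎

### A.6 Proof of Theorem 6

**Parameters.** Choose $b$ with $b^\alpha\ge960$, and let $T_0=\lfloor L/(\log_2N+4)\rfloor\ge1$. Let $\lambda=b^h$ be the largest power of $b$ not exceeding $\min(P+1,T_0)$, and let $R=\lfloor T_0/\lambda\rfloor$.

Then $T_0/2\le T\le T_0$ and $\lambda=\Omega_\alpha((P+1)/\log N)$. Consequently

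$$\frac{T\lambda}{960^h}\ge T\lambda^{1-\alpha}=\Omega_\alpha\Big(\frac{L(P+1)^{1-\alpha}}{\log^2N}\Big). \tag{4}$$

Let $n=2^q$ be the largest power of two with $4VRn\le N$. Then $T(q+4)\le L$.

We have $V\le L^b$ and $q,R,60^h\le L$. Thus $M$ and $d$ are at most $(L/\varepsilon)^{O_\alpha(1)}$. For sufficiently large $C$,

$$n\ge10VL(M+L)\qquad\text{and}\qquad n\ge80000\cdot60^hd^2 . \tag{5}$$

The stages use at most $VR(2M+3n)$ neurons, and the maxima use at most $V$. The inputs and their copies use at most $1+2d(L+1)$. By (5), the total is at most $4VRn\le N$. Lemma 2 gives the remaining structural claims.

By (4), it suffices to prove in both parts a lower bound of

$$\frac{nV}{16\cdot60^h\rho^2}=\frac{nVT^2}{6400\cdot960^h\varepsilon^2}\ge\frac{N\,T\lambda}{51200\cdot960^h\varepsilon^2}. \tag{6}$$

**Part 1.** Fix $W$ and a coreset with $s$ edges. Let $J_{\omega,i}$ be the set of coordinates $j$ such that row $i$, in some stage of unit $\omega$, keeps an edge from $t_{j,+}$ or $t_{j,-}$. Then $\sum_{\omega,i}|J_{\omega,i}|\le s$.

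Whenever the coreset succeeds, every neuron that is zero in the original network is also zero in the coreset. This has two consequences for each stage.

- Its output is determined by the address and the selected row, because all other neurons feeding the selected path of the tree are zero.
- The tap $t_{j,\pm}$ is zero if $\xi_j\ne\pm1$, and is otherwise a fixed function of the incoming signal.

By induction over the layers, the output on the success event equals a fixed function of the observations $(i_\omega,\ \xi_\omega|_{J_{\omega,i_\omega}})$. By Lemma 3, these observations predict $Z$ with probability at least $0.73$.

The observations are independent given the labels. Each observed coordinate contributes at most $\rho^2$ to the KL divergence, so the divergences of the units sum to at most $\rho^2s/n$. Lemma 4 gives $60^h\rho^2s/(nV)\ge0.46^2$. Hence $s$ is at least the quantity in (6).

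**Part 2.** Draw $W$ uniformly. Fix the coins of the scheme so that its average success probability is still at least $3/4$. By Lemma 3, the decoder predicts $Z$ with probability at least $0.73$. Lemma 5 then gives

$$s+5000d^2\ge\frac{nV}{8\cdot60^h\rho^2}.$$

By (5), the term $5000d^2$ is at most half of the right side. Hence $s$ is at least the quantity in (6). ∎

### A.7 Proof of Corollary 7

Apply Theorem 1 with $\delta=1/(4n_{\rm tr})$. By a union bound and Markov's inequality, some outcome is accurate on the whole sample and keeps $\widetilde O(NL(P+1)/\varepsilon^2)$ weights. It classifies correctly every sample that was assigned its label with margin.

Each $\pi_e$ is a power of two in $[1/N,1]$. A retained weight and its location therefore take $O(\log N)$ bits. Hoeffding's inequality and a union bound over all such descriptions give the claim. ∎

### A.8 Proof of Theorem 8

**Architecture.** Choose $b,h,R$ as in A.6. Let $n$ be the largest power of two with $4Tn\le N$. Let $M=4^a$ be the largest power of four with $\sqrt M\le T4^{-h}/(6\varepsilon)$. Then $a\ge2$.

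The *position* of a unit is the tuple $p\in[b]^h$ in which $p_j$ is the place, within its chain, of the level-$(j-1)$ block containing the unit. Units with the same position occupy the same layers, and we let them share all weights. If $P=0$, then $h=0$ and there is only one unit.

For large $C$, the first inequality of (5) still holds. The number of filters is then at most

$$T(2M+3n)+V+1+2V(M+q)(L+1)\le4Tn\le N.$$

**Codes.** Let $k=b/20+1$, so that $K=2^{k-1}$. Choose $G\in\mathbb F_2^{b\times k}$ such that $Gg$ has weight at least $b/4$ for every $g\ne0$. Such a matrix exists, because a random one fails with probability at most $2^ke^{-b/8}<1$.

Let $H_1,\dots,H_M$ be the rows of $(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes a}$. They are orthogonal sign vectors. Each column of this matrix takes each sign with frequency at least $1/4$.

**Inputs.** There is one input for each $(i,r,t)\in\{0,1\}^q\times[M]\times[k]^h$. To define it, give every block a *claim* in $\mathbb F_2$.

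- The top block claims $1$.
- In a level-$j$ block with claim $\gamma$, index the $K$ chains by the vectors $g\in\mathbb F_2^k$ with $g_{t_j}=\gamma$. The children in chain $g$ claim the successive entries of $Gg$.

A unit with claim $\gamma$ receives the control $(i,(-1)^\gamma H_r)$. The claims depend only on $t$, so the uniform distribution on these inputs meets the condition of Lemma 2.

**Weights.** Write a labeling of the inputs as a collection of tensors $\mu_{i,r}\in\mathbb F_2^{[k]^h}$, and let $c_{i,r}=G^{\otimes h}\mu_{i,r}$. The table at position $p$ is

$$\beta_{p,i}=M^{-3/2}\sum_{r=1}^M(-1)^{c_{i,r}(p)}H_r .$$

By orthogonality, $\|\beta_{p,i}\|_1\le\sqrt M\,\|\beta_{p,i}\|_2=1$. The network is therefore tame by Lemma 2.

Put $\kappa=1/(2\sqrt M)$. On input $(i,r,t)$, each stage of a unit at position $p$ multiplies its signal by $1+\kappa$ if the unit's claim equals $c_{i,r}(p)$. Otherwise it multiplies the signal by $1-\kappa$.

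**Decoding.** Define the *true bit* of a level-$j$ block at position $(p_{j+1},\dots,p_h)$ to be

$$\big((I^{\otimes j}\otimes G^{\otimes(h-j)})\mu_{i,r}\big)(t_1,\dots,t_j,p_{j+1},\dots,p_h).$$

For the top block this is $\mu_{i,r}(t)$, and for a unit it is $c_{i,r}(p)$. In every chain of a level-$j$ block, the true bits of the children form the same codeword $Gg^*$, where $g^*_{t_j}$ is the true bit of the block.

If the block's claim is true, the chain $g^*$ is present and all its claims are true. If the claim is false, every chain has $g\ne g^*$, and so contains at least $b/4$ false claims.

By induction, label $1$ gives a route with no false claims. Label $0$ forces at least $(b/4)^h$ false claims on every route. By (2), $\ln f=T\ln(1+\kappa)$ on label $1$. On label $0$, $\ln f$ is smaller by at least

$$R\,(b/4)^h\ln\frac{1+\kappa}{1-\kappa}\ge\frac{T4^{-h}}{\sqrt M}\ge6\varepsilon .$$

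With $\ln\tau=T\ln(1+\kappa)-3\varepsilon$, every labeling is therefore assigned with margin. In particular, the inputs are distinct. Their number is

$$nMk^h\ge\frac N{8T}\cdot\frac{T^2}{144\cdot16^h\varepsilon^2}\cdot\frac{\lambda}{20^h}=\frac{N\,T\lambda}{1152\cdot320^h\varepsilon^2}.$$

By (4), this is at least $\mathcal B$ for sufficiently small $c$. ∎
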